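# Message-Passing Dynamics on Games: An Exact Criterion for Routing Safety, and Undecidability with MED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the games that model interdomain routing (instances of the Stable Paths Problem) under the dynamics for which Griffin, Shepherd and Wilfong defined safety. The players exchange routes through reliable, unbounded FIFO queues, and a game is safe if every fair run from every consistent configuration converges. First, we prove that a game is safe if and only if iterated elimination of dominated routes leaves one route to each player. Equivalently, the game avoids a forbidden pattern made of one route per edge. Hence, when the permitted paths are listed explicitly, safety is decidable in linear time, and robustness to link failures is coNP-complete. Second, we show that safety becomes undecidable when route selection also applies the multi-exit discriminator (MED) rule of BGP, with filters and rankings remaining arbitrary.

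## 1 Introduction

Games on graphs give a convenient description of the Border Gateway Protocol (BGP). Each network is a player who ranks some paths towards a target $v_\bot$, and who keeps selecting the best path that his neighbours offer. The game is *safe* if this process converges whatever the timing of the messages.

Consider three players $v_1,v_2,v_3$, with indices modulo 3. Each $v_i$ permits two paths, and prefers $v_iv_{i+1}v_\bot$ to the direct path $v_iv_\bot$. We call this game $\mathcal G^{\mathrm{BAD}}$; it is a form of the *bad gadget* of [11]. It has no equilibrium, since $v_i$ goes directly exactly when $v_{i+1}$ does not.

Now let $v_1$ also permit $v_1v_2v_3v_\bot$, ranked between his two other paths, and call the result $\mathcal G^+$. The cyclic conflict, known as a *dispute wheel*, is still present. However, both paths of $v_2$ now give $v_1$ something better than $v_1v_\bot$. This path is thus *dominated*, and eventually disappears. Then $v_3v_1v_\bot$, $v_2v_\bot$ and $v_1v_2v_\bot$ disappear in turn, and each player is left with one path. So $\mathcal G^+$ is safe. Our main result is that *every* safe game is safe for this reason.

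Griffin, Shepherd and Wilfong [11] defined safety through their Simple Path Vector Protocol (SPVP), which uses reliable FIFO queues. They proved that games without dispute wheels are safe, and left open the complexity of deciding safety and robustness. Later work gave further sufficient conditions [6, 8], a necessary condition [15], and a characterisation of the stronger property of safety under filtering [7]. Hardness results in other formalisations suggested that no simple exact criterion exists: see [10] for PSPACE-completeness with succinct preferences and no queues, and [4] for coNP-hardness. Closest to our result, Suchara, Fabrikant and Rexford [16] obtained an exact criterion and an algorithm for a modified protocol, in which routers may announce routes that are not their best.

Our starting point is the work of Brihaye, Geeraerts, Hallet, Monmege and Quoitin [2]. They model BGP by dynamics without queues, and use the deletion of dominated *edges* to study fair termination. They ask for an exact condition for general preferences, and for a better model of asynchrony. We return to the queues of [11] and delete dominated *routes* (Section 3). In Section 4, we prove that this method is complete (Theorem 9). As in [2, 11], runs may start anywhere. We also show that an unsafe game can diverge from the empty network, after finitely many announcements and withdrawals by the target.

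The sufficiency of elimination is classical. It is the nested-box principle for asynchronous iterations [1, 17], and [14] gives a game-theoretic form. A converse is known when old values may be reused in any order [17], and for Boolean circuits with wire delays [3]. With queues and arbitrary reaction functions, Engelberg, Fabrikant, Schapira and Wajc [9] show that convergence is undecidable, and characterise some special cases. Our contribution is the converse for SPVP itself, where no message is lost, duplicated, reordered or spurious. To our knowledge, it is new.

In Section 5, we deduce that for explicit games safety is decidable in linear time and robustness is coNP-complete (Theorem 10). This answers both complexity questions of [11]. Finally, we add the MED rule of BGP to the model, and prove that safety becomes undecidable (Theorem 12). The proofs omitted from Section 5 are in the Appendix.

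## 2 Preliminaries

**One target games.** Following [2], a *one target game* (1TG) consists of a finite directed graph $(V,E)$ without self-loops, with a *target* $v_\bot$ that has no successor. The other states are the *players*. Each state $v$ has a set $\mathcal P_v$ of *permitted* simple paths from $v$ to $v_\bot$, with $\mathcal P_{v_\bot}=\{v_\bot\}$. Suffixes of permitted paths are permitted. The set of *routes* of $v$ is $R_v=\mathcal P_v\cup\{\varepsilon\}$, where $\varepsilon$ means "no path". It carries a linear order $\prec_v$ with least element $\varepsilon$. We write $N$ for the total number of permitted paths of the players, and $L$ for the largest number of edges in such a path.

For an edge $(v,w)$ and $\rho\in R_w$, let $v\cdot\rho$ be the path $v\rho$ if $\rho\ne\varepsilon$ and $v\rho\in\mathcal P_v$, and $\varepsilon$ otherwise. The *best reply* of a player $v$ to routes $\rho_w$ of his successors is
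$$F_v\big((\rho_w)_w\big)=\max_w\; v\cdot\rho_w ,$$
an empty maximum being $\varepsilon$. The function $F_{v_\bot}$ is constantly $v_\bot$. An *equilibrium* gives each state a route that is its best reply to the routes of its successors.

This covers the Stable Paths Problem of [11]. An undirected link between players gives two edges. The ties allowed in [2, 11] concern paths with the same next hop, which are never compared, so we break them arbitrarily. Paths with a forbidden suffix eventually vanish from every fair run, so we discard them.

**The message-passing dynamics.** A (consistent) *configuration* $c$ gives each edge $(v,w)$ a nonempty word $c(v,w)$ over $R_w$, called its *pipe*. The first letter is the *belief* of $v$ about $w$. The other letters are the *messages* in transit from $w$ to $v$. The route $c[v]$ *selected* by $v$ is the best reply to his beliefs. We require the last letter of $c(v,w)$ to be $c[w]$.

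In one step, a player $v$ *reads* a message: he deletes the first letter of a pipe $c(v,w)$ of length at least two. If his selected route changes, the new route is appended to $c(u,v)$ for every predecessor $u$ of $v$. This is SPVP. In a configuration without messages, the selected routes form an equilibrium.

A *run* is a sequence of steps. An infinite run is *fair* if every message is eventually read. The game is *safe* if it has no infinite fair run. Always reading an oldest message is fair, so a game without equilibrium is unsafe.

For $h\geq1$, let $\iota_h$ be the configuration in which every pipe between players is the single letter $\varepsilon$, and every pipe $(v,v_\bot)$ is $(\varepsilon\,v_\bot)^h$. Nobody has a route yet, and the target has announced itself $h$ times, with withdrawals in between.

**Rounds.** The first *round* of a run is its shortest prefix in which all the initial messages are read. The following rounds are defined in the same way on the rest of the run. They are empty once no message is left. An infinite fair run has infinitely many rounds. The routes selected *during* a finite run include those of its first configuration. The definitions give the following.

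**Observation 1.** *Suppose that, in a finite run, $v$ reads all the messages initially in the pipe $(v,w)$. At the end, this pipe is a suffix of the sequence of successive routes selected by $w$ during the run. It is the whole sequence if $v$ reads no other message from this pipe.*

## 3 Domination and rumours: criteria on the game

A *box* is a family $B=(B_v)_{v\in V}$ of nonempty sets $B_v\subseteq R_v$. It is *trivial* if all these sets are singletons. Define the box $F(B)$ by
$$F(B)_v=\{F_v((\rho_w)_w)\mid \rho_w\in B_w\text{ for every successor }w\text{ of }v\}.$$
Let $B^0=(R_v)_v$ and $B^{k+1}=F(B^k)$. As $F$ is monotone, these boxes decrease to a fixed point $B^\infty$, which contains every box $D$ with $D\subseteq F(D)$. At most $N+1$ routes can be removed, so $B^\infty=B^{N+1}$.

The *threshold* of a player $v$ in $B$ is
$$b_v=\max_w\ \min_{\rho\in B_w}\ v\cdot\rho .$$
A route $\pi\in R_v$ is *dominated* in $B$ if $\pi\prec_v b_v$. This means that some successor $w$ gives $v$ a better route, whichever route of $B_w$ he uses. A permitted path $v\rho$ with next hop $w$ is *unsupported* in $B$ if $\rho\notin B_w$.

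**Lemma 2.** *For a player $v$, the set $F(B)_v$ consists of the routes that are neither dominated nor unsupported in $B$. Its least element is $b_v$.*

*Proof.* A best reply to routes of $B$ is clearly neither dominated nor unsupported. Conversely, choose in each $B_w$ a route $\rho_w$ minimising $v\cdot\rho_w$. The best reply to these routes is $b_v$. Any other route that is neither dominated nor unsupported is a path $v\rho\succ_v b_v$, with $\rho\in B_w$ for its next hop $w$. It becomes the best reply when we replace $\rho_w$ by $\rho$. ∎

Thus $B^\infty$ is the outcome of iterated elimination. We now describe its failure by a pattern.

**Definition 3.** A *belief profile* $\beta$ gives each edge $(v,w)$ a route $\beta_{v,w}\in R_w$. Let $\beta[v]=F_v((\beta_{v,w})_w)$. A route $\pi\in R_v$ is *plausible* if $\pi\succeq_v\beta[v]$ and, when $\pi=v\rho$ has at least one edge, $\rho$ is plausible. The profile is a *rumour* if every $\beta_{v,w}$ is a plausible route of $w$, and $\beta_{v,w}\neq\beta[w]$ for some edge.

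**Example 4.** In $\mathcal G^{\mathrm{BAD}}$, let each $v_i$ be correct about the target, and believe that $v_{i+1}$ uses his indirect path. Then $\beta[v_i]=v_iv_\bot$. The beliefs about players are plausible and wrong, so $\beta$ is a rumour. In $\mathcal G^+$, the same beliefs give $\beta[v_1]=v_1v_2v_3v_\bot$. The belief $v_3v_1v_\bot$ is then no longer plausible.

**Proposition 5.** *A 1TG has a rumour if and only if $B^\infty$ is not trivial.*

*Proof.* Let $\beta$ be a rumour, and let $D_v$ be the set of plausible routes of $v$. We have $\beta[v]\in D_v$, since $\beta[v]$ is $\varepsilon$, or $v_\bot$, or extends a belief. As $\beta_{v,w}\in D_w$, the threshold of a player $v$ in $D$ is at most $\beta[v]$. So no route of $D$ is dominated or unsupported in $D$. Also $D_{v_\bot}=\{v_\bot\}$. Hence $D\subseteq F(D)$, and $D\subseteq B^\infty$. A wrong belief $\beta_{v,w}\neq\beta[w]$ gives two elements of $D_w$.

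Conversely, choose $\beta_{v,w}\in B^\infty_w$ minimising $v\cdot\beta_{v,w}$. Then $\beta[v]$ is the threshold of the player $v$ in $B^\infty$. By Lemma 2 and induction on length, all routes of $B^\infty$ are plausible. So $\beta$ is a rumour unless all beliefs are correct.

In that last case, we show by induction on length that every $\pi\in B^\infty_v$ equals $\beta[v]$. For $\varepsilon$ and $v_\bot$, this is clear from plausibility. If $\pi=v\rho$ has next hop $w$, then $\rho=\beta[w]=\beta_{v,w}$, so $\pi\preceq_v\beta[v]\preceq_v\pi$. Thus $B^\infty$ is trivial. ∎

## 4 Merging: from the game to its dynamics

The operator $F$ lets a player combine the routes of his successors in all possible ways. In a run, he reads each pipe once, in a prescribed order, and meets only a few combinations. The key fact is that he can still obtain every best reply.

**Lemma 6 (Merging).** *Let $x^1,\dots,x^d$ be nonempty words over a linearly ordered set. For a tuple $p$ of positions, with $1\le p_i\le|x^i|$, let $\mathrm{val}(p)=\max_i x^i[p_i]$. There is a walk from $(1,\dots,1)$ to $(|x^1|,\dots,|x^d|)$, each step of which increments one coordinate, along which $\mathrm{val}$ takes all its values.*

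*Proof.* Let $q_i$ be the position of a least letter of $x^i$, and let $b=\mathrm{val}(q)$. All values are at least $b$. We may therefore replace every letter smaller than $b$ by $b$, without changing $\mathrm{val}$. Now $x^i[q_i]=b$ for all $i$. It suffices to obtain every letter as a value along the walk.

We first walk from $(1,\dots,1)$ to $q$. At a tuple $p\le q$ other than $q$, consider the coordinates with $p_i<q_i$, and increment one for which $x^i[p_i]$ is greatest. The remaining coordinates carry the least letter $b$, so the letter that we leave is $\mathrm{val}(p)$. Thus we obtain all the letters $x^i[k]$ with $k<q_i$, and finally $b$.

The same rule on the reversed words gives a walk from $(|x^1|,\dots,|x^d|)$ down to $q$, which obtains all the letters $x^i[k]$ with $k>q_i$. We follow this second walk backwards. ∎

**Lemma 7.** *Fix a configuration of a 1TG and a nonempty prefix of each pipe. There is a finite run that reads exactly the messages of these prefixes, and during which each player selects every best reply to a choice of one letter from each of his prefixes.*

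*Proof.* For a player $v$ with successors, apply $\rho\mapsto v\cdot\rho$ to the letters of his prefixes. Lemma 6 gives the order in which he reads them. The players can proceed one after the other, because the steps of the others only append letters to the pipes that $v$ reads. ∎

Elimination therefore describes the dynamics exactly, round by round.

**Proposition 8.** *In every run of a 1TG, and for every $k\ge1$, each state $v$ selects only routes of $B^k_v$ from the start of round $k$ onwards. There is a single run in which, for every $k\geq1$, each $v$ selects all the routes of $B^k_v$ during round $k$.*

*Proof.* Suppose that, at the start of round $k$, every pipe $(v,w)$ uses only letters of $B^{k-1}_w$. This holds for $k=1$. The property persists, because the selected routes then lie in $B^k\subseteq B^{k-1}$. By Observation 1, the pipes use only letters of $B^k$ at the end of the round. This proves the first claim.

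For the second, start with all beliefs equal to $\varepsilon$. Let each pipe $(v,w)$ continue with a list of $R_w$, and end with the route selected by $w$. Apply Lemma 7 repeatedly to the whole pipes. Each application is one round. If every pipe $(v,w)$ contains all of $B^{k-1}_w$ before round $k$, then every $w$ selects all of $B^k_w$ during it. By Observation 1, every pipe $(v,w)$ then contains all of $B^k_w$. ∎

**Theorem 9.** *Let $\mathcal G$ be a 1TG, and let $h\ge1$ satisfy $2h-1\ge L$. The following are equivalent:*

1. *$\mathcal G$ is safe;*
2. *there is no infinite fair run from $\iota_h$;*
3. *$B^\infty$ is trivial;*
4. *$\mathcal G$ has no rumour.*

*When they hold, no message is left after $N+1$ rounds of any run.*

*Proof.* Proposition 5 gives (3)⇔(4), and (1)⇒(2) is immediate. Under (3), Proposition 8 shows that no route changes during round $N+1$. So no message is left at its end. This gives (1) and the last claim.

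To prove (2)⇒(3), assume that $B^\infty$ is not trivial. From $\iota_h$, apply Lemma 7 in $2h-1$ successive phases. As prefixes, take the whole pipes between players, and the first two letters of each pipe $(v,v_\bot)$. These two letters are $\varepsilon$ and $v_\bot$, in some order.

We claim that after $r$ phases, each pipe $(v,w)$ between players contains $\varepsilon$ and all the paths of $\mathcal P_w$ with at most $r$ edges. This holds for $r=0$. In phase $r+1$, all the prefixes of $w$ contain $\varepsilon$, so $w$ selects $\varepsilon$. If $w\rho$ is permitted and $\rho$ has at most $r$ edges, then $\rho$ occurs in the prefix from the next hop. The path $w\rho$ is the best reply to $\rho$ there and $\varepsilon$ elsewhere, so $w$ selects it too. Observation 1 gives the claim for $r+1$.

After these phases, every pipe $(v,w)$ contains all of $B^\infty_w$, including when $w=v_\bot$. From then on, apply Lemma 7 repeatedly to the whole pipes. As $F(B^\infty)=B^\infty$, each $w$ selects all of $B^\infty_w$ during each application, and Observation 1 restores the property. Some $B^\infty_w$ has two elements, so the run is infinite. Each application reads all the messages present at its start, so the run is fair. ∎

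The equivalence of (1), (3) and (4) does not depend on withdrawals by the target. The last part of the construction can start from any configuration whose pipes list $B^\infty$, and $B^\infty_{v_\bot}=\{v_\bot\}$. The proof does use the fact that SPVP puts no bound on the length of the queues.

## 5 Applications to the verification of interdomain routing

**Deciding safety and robustness.** A 1TG is *explicit* if each $\mathcal P_v$ is listed in order of preference. It is *succinct* if a Boolean circuit gives an integer rank to each simple path from a player to $v_\bot$. In that case, a path is permitted when it and all its suffixes starting at players have positive rank, and ties are broken lexicographically. A 1TG is *robust* [11] if it is safe after the deletion of any set of edges, together with the paths that use them.

**Theorem 10.**

1. *Safety of explicit 1TGs is decidable in linear time on a random access machine, and is P-complete.*
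2. *Robustness of explicit 1TGs is coNP-complete.*
3. *Safety of succinct 1TGs is coNP-complete.*

The new part is the upper bounds, which all follow from Theorem 9. The lower bounds use encodings in the spirit of [4, 5].

The repeated announcements in Theorem 9 cannot be replaced by a single one, as the next result shows.

**Proposition 11.** *For explicit 1TGs, it is coNP-hard to decide that there is no infinite fair run from $\iota_1$. Moreover, some unsafe 1TGs have no such run.*

**Multi-exit discriminators.** Lemma 6 depends on best replies being maxima. Consider a device that outputs a letter only when its two inputs agree. On the words $ab$ and $ba$, it can output $a$ or $b$, but not both. BGP can build such a device with its MED attribute, which is compared only between routes learned from the same neighbouring network [12].

We model this as follows. A *MED game* is a 1TG in which each edge into $v_\bot$ carries a *provider*, from a finite set, and an integer *metric*. The path of a player has the provider and the metric of its last edge. To compute $F_v$, the player considers the candidates $v\cdot\rho_w\neq\varepsilon$. He discards every candidate for which another one has the same provider and a strictly smaller metric. He selects the $\prec_v$-greatest remaining candidate, or $\varepsilon$ if there is none. Configurations, runs and safety are defined as before. As in the Stable Paths Problem, the permitted paths and the rankings are arbitrary.

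**Theorem 12.** *Safety of MED games is undecidable, even if every player has two successors and all metrics are $0$ or $1$.*

*Sketch of proof.* A word circulates in the pipes of a ring of players. Gates on the ring compare two delayed copies of this word, and erase the letters on which the comparison fails. If the run is infinite and fair, the surviving word is eventually periodic and passes all the comparisons. We choose these so that the word is a sequence of Wang tiles that matches one of its shifts horizontally and another vertically. Such a word yields a periodic tiling of the plane. The full proof, with the converse, is in Appendix A.3. ∎

## 6 Perspectives

Three questions remain. First, our criterion concerns SPVP, and we make no claim about the dynamics without queues of [2]. It would be useful to know how safety depends on a bound on the length of the queues. Second, Proposition 11 is only a lower bound, and we do not know the exact complexity of convergence from $\iota_1$. Third, Theorem 12 uses filters freely. Safety with MED might be decidable when rankings come from link costs and the only filters are those of route reflection.

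## A Appendix to Section 5

In the constructions below, the edges are those used by the permitted paths. Preferences that we do not specify are arbitrary.

### A.1 Proof of Theorem 10

Call a state $v$ *settled* if $B^\infty_v$ is a singleton. A state whose successors are all settled is settled.

**Linear time.** Start from $B=B^0$ and delete $\varepsilon$ from $B_{v_\bot}$. Then delete dominated or unsupported routes for as long as possible. As long as $B^\infty\subseteq B$, we have $B^\infty\subseteq F(B)$, so by Lemma 2 no route of $B^\infty$ is deleted. At the end, $B\subseteq F(B)$, hence $B=B^\infty$. A route that is dominated or unsupported remains so, and we can keep such routes on a work list.

By radix sorting, link each permitted path $v\rho$ to $\rho$ and to its first edge. For each edge $e=(v,w)$, maintain a doubly linked list $\Lambda_e$ of the permitted paths $v\rho$ with $\rho\in B_w$, in increasing order. Call $e$ *active* if $|\Lambda_e|=|B_w|$. Then $\min_{\rho\in B_w}v\cdot\rho$ is the head of $\Lambda_e$ if $e$ is active, and $\varepsilon$ otherwise. No edge is active in $B^0$, and active edges stay active. Keep the inactive edges into $w$ in buckets indexed by $|\Lambda_e|$.

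To delete $\rho$ from $B_w$, consider each permitted path $v\rho$. Remove it from $\Lambda_{(v,w)}$, update the bucket of this edge, and put $v\rho$ on the work list. Then activate the edges in bucket $|B_w|$.

Each player $v$ also has a pointer that only moves upwards in $R_v$. When an edge from $v$ becomes active, or the head of its list changes while it is active, raise the pointer to this head if it is lower. Put the routes that the pointer leaves behind on the work list.

Each route enters the work list at most twice, and each edge is activated at most once. After the sorting, the cost is thus $O(N+|V|+|E|)$. Theorem 9 concludes.

**P-hardness.** We reduce from the evaluation of NOR circuits, where a gate without inputs is true. Each gate $g$ is a player. He permits $gv_\bot$ and, above it, $gg'v_\bot$ for each of his inputs $g'$. By induction, all gates are settled, and $g$ is settled on $gv_\bot$ exactly when it is true.

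Add $\mathcal G^{\mathrm{BAD}}$, and give $v_1$ the new best path $v_1ov_\bot$, where $o$ is the output gate. If $o$ is true, then $v_1$, $v_3$ and $v_2$ are settled in turn, so the game is safe. Otherwise there is no equilibrium, and the game is unsafe.

**Robustness.** Membership in coNP follows from item 1. For hardness, take a CNF formula with clauses $C_1,\dots,C_m$, where $m\geq3$ and indices are modulo $m$. For each variable $x$, take a player $x'$ permitting $x'v_\bot$, and a player $x$ permitting
$$\lambda(\neg x)=xv_\bot\ \prec\ \lambda(x)=xx'v_\bot .$$
The player $C_j$ permits the *spokes* $C_j\lambda(\ell)$ for $\ell\in C_j$. Above them, he permits $C_j\sigma$ for every spoke $\sigma$ of $C_{j+1}$.

After any deletion of edges, the players $x$ and $x'$ are settled. Declare $x$ true if he is settled on $\lambda(x)$. If the formula is unsatisfiable, some $C_j$ is false, and none of its spokes is in $B^\infty$. Then $C_j$ offers only $\varepsilon$ to $C_{j-1}$, so $C_{j-1}$ is settled. Going round the ring, all clauses are settled. Hence the game is robust.

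If the formula has a model, delete the edges $(x,x')$ of the false variables. Let $\sigma_j$ be the best spoke of $C_j$ through a true literal. Let the beliefs about $v_\bot$ and the players $x,x'$ be their settled routes, and let $C_j$ believe that $C_{j+1}$ uses $C_{j+1}\sigma_{j+2}$. Then $\beta[C_j]=\sigma_j$, and $\beta$ is a rumour. Hence the game is not robust.

**Succinct games.** A rumour consists of $|E|$ routes and can be checked in polynomial time. So safety is in coNP.

For hardness, take a formula over $x_1,\dots,x_n$ that is false when all variables are false. Take players $z$, $y_i$ and $p_i$ for $1\le i\le n$, and let $y_0=v_\bot$. Permit all the paths to $v_\bot$ along the edges $(y_i,y_{i-1})$, $(y_i,p_i)$ and $(p_i,y_{i-1})$. The player $y_i$ prefers those through $p_i$. Such a path from $y_n$ encodes the assignment in which $x_i$ is true when $p_i$ is visited. Give $p_i$ the additional best path $p_izv_\bot$. Finally, $z$ permits $zv_\bot$ and, above it, $z\pi$ for every path $\pi$ that encodes a model.

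If there is no model, then $z$, all the $p_i$ and all the $y_i$ are settled in turn. If there is one, consider the nontrivial box $D=(\mathcal P_v)_v$. On each of the edges $(z,y_n)$, $(p_i,z)$ and $(y_i,p_i)$, some route of $D$ extends to $\varepsilon$. So the threshold of each player is his least permitted path. Hence $D\subseteq F(D)$, and the game is unsafe. ∎

### A.2 Proof of Proposition 11

Take a CNF formula with nonempty clauses. For each literal $\ell$, with complement $\bar\ell$, take players $x_\ell,a_\ell,n_\ell$, and let $\pi_\ell=a_\ell a_{\bar\ell}x_{\bar\ell}v_\bot$. Each clause $C$ is also a player. The permitted paths are:

- $x_\ell v_\bot\prec x_\ell n_\ell\pi_\ell$;
- $\pi_\ell\prec a_\ell x_\ell v_\bot$;
- $n_\ell\pi_\ell\prec n_\ell Cv_\bot$, for every clause $C$;
- $Cv_\bot\prec C\pi_\ell$, for every $\ell\in C$.

Add $\mathcal G^{\mathrm{BAD}}$, and let $v_1$ prefer all the paths $v_1Cv_\bot$ to his original ones.

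Suppose that the formula has a model. For each true literal $\ell$, give $x_\ell n_\ell\pi_\ell$ and its suffixes to their first states, and give $\varepsilon$ to $n_{\bar\ell}$. Give each clause its best path $C\pi_\ell$ with $\ell$ true. These routes are best replies to one another.

From $\iota_1$, let the players who are given a path read the message from their next hop, by increasing length of this path. Each then selects the given route. Every belief about these players is now either $\varepsilon$ or correct, so further reading never changes their routes. No clause ever selects $Cv_\bot$. As $\mathcal G^{\mathrm{BAD}}$ has no equilibrium, the run extends to an infinite fair run.

Suppose now that the formula is unsatisfiable, and consider an infinite fair run from $\iota_1$. Let $t_\ell$ and $s_\ell$ be the first times at which $a_\ell$ selects $\pi_\ell$ and $a_\ell x_\ell v_\bot$ respectively, or $\infty$ if he never does. Assume $t_\ell<\infty$. Then $s_{\bar\ell}<t_\ell$. Up to time $t_\ell$, the player $x_\ell$ cannot have withdrawn $x_\ell v_\bot$, so $a_\ell$ cannot have left his best path. Therefore $s_{\bar\ell}<t_\ell<s_\ell$.

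These inequalities cannot hold for both $\ell$ and $\bar\ell$. So some clause $C$ contains no literal with $t_\ell<\infty$, and it eventually selects $Cv_\bot$ for ever. Eventually no $n_\ell$ selects $n_\ell\pi_\ell$ any more. Then the $x_\ell$, the $a_\ell$, the clauses, the $n_\ell$, and $v_1,v_3,v_2$ stop changing, in this order. The run is finite, a contradiction. This proves hardness.

Finally, all these games are unsafe. Indeed, in the box $D=(\mathcal P_v)_v$, on every edge between players some route extends to $\varepsilon$. Direct paths, where permitted, are the least permitted paths. So no path is dominated, and $D\subseteq F(D)$. ∎

### A.3 Proof of Theorem 12

We first describe runs by equations. A *delay* is a nondecreasing unbounded integer function $\tau$, defined for all large $t$, with $\tau(t)<t$. Consider sequences $r_v\colon\mathbb N\to R_v$ and delays $\tau_{v,w}$ such that
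$$r_v(t)=F_v\big((r_w(\tau_{v,w}(t)))_w\big)\qquad\text{for all }v\text{ and all large }t.\tag{1}$$

**Lemma 13.** *A MED game is unsafe if and only if (1) has a solution in which some $r_v$ is not eventually constant.*

*Proof.* In an infinite fair run, let $r_v(t)$ be the route of $v$ after $t$ steps. Some $r_v$ changes infinitely often. Once the initial messages have been read, let $\tau_{v,w}(t)$ be the largest $s<t$ such that $v$ has read, by time $t$, all that $w$ sent by time $s$. The belief of $v$ about $w$ at time $t$ is $r_w(\tau_{v,w}(t))$. By fairness, $\tau_{v,w}$ is a delay.

Conversely, let (1) hold for $t\ge t_0$. The pipes $r_w(\tau_{v,w}(t_0))\cdots r_w(t_0)$ form a configuration. Regard the letter $r_w(s)$ as sent in phase $s$. In each phase $t>t_0$, let each $v$ read from each $w$ all the remaining messages sent up to the end of phase $\tau_{v,w}(t)$. By induction, $v$ selects $r_v(t)$ at the end of phase $t$. So the run is infinite. It is fair because the delays are unbounded. ∎

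A *test* over a finite alphabet $\Sigma$ is a pair $(f,g)$ of maps from $\Sigma$ to a finite set. A periodic sequence $z\in\Sigma^{\mathbb Z}$ *passes* it if there are a constant $\kappa\ge0$ and a nondecreasing unbounded integer function $\theta$ such that, for all large $j$,
$$\theta(j)\le j+\kappa\qquad\text{and}\qquad f(z_j)=g(z_{\theta(j)}).$$
A finite list of at least two tests is *proper* if, for every letter $a$, one of its tests has $f(a)\ne g(a)$. Theorem 12 follows from the next two lemmas.

**Lemma 14.** *It is undecidable whether some periodic sequence passes all the tests of a given proper list.*

*Proof.* A Wang tile has four colours, $\mathrm{east}$, $\mathrm{west}$, $\mathrm{north}$ and $\mathrm{south}$. In a tiling of $\mathbb Z^2$, adjacent tiles agree on their common side. By [13], it is undecidable whether a finite tile set $T$ has a *periodic* tiling, that is, one invariant under $(q,0)$ and $(0,q)$ for some $q\ge1$.

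Let $T'$ be $T$ with one *padding* tile for each horizontal colour. This tile has that colour on its east and west sides, and a new colour $*$ on the other two. Let $\Sigma=T'\cup\{\vdash,\dashv\}$. The four colour maps send both *markers* $\vdash$ and $\dashv$ to a new symbol $\#$. Write $\mathbf 1_A$ for the indicator function of $A\subseteq\Sigma$, and $\chi_S=\mathbf 1_{S\cup\{\vdash\}}$ for $S\subseteq T'$. The tests are:

- (a) $(\mathbf 1_\Sigma,\mathbf 1_T)$ and $(\mathbf 1_\Sigma,\mathbf 1_{\{\vdash\}})$;
- (b) $(\chi_S,\chi_{S'})$ for all $S,S'\subseteq T'$;
- (c) $(\mathrm{east},\mathrm{west})$ and $(\mathrm{north},\mathrm{south})$.

The list is proper because of (a).

*From a tiling to a sequence.* Take a tiling of period $q$, and insert a padding column after every $q$ columns. This gives a $T'$-tiling $A$ with periods $(q+1,0)$ and $(0,q)$. Let $t_n=A(n,n)$. Then $t_{n-q}=A(n+1,n)$ and $t_{n+q+1}=A(n,n+1)$. Define a periodic sequence by $z_{3n}={\vdash}$, $z_{3n+1}=t_n$ and $z_{3n+2}={\dashv}$.

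For (a), let $\theta(j)$ be the next position that carries a required letter. For (b), let $\theta$ fix the positions of markers, and send the position of a tile one step left if the tile is in $S$, and one step right otherwise. For (c), take $\theta(j)=j-3q$ and $\theta(j)=j+3(q+1)$ respectively. So $z$ passes all the tests.

*From a sequence to a tiling.* Let $z$ have period $K$ and pass all the tests. For a map $f$ on $\Sigma$, let $\mathrm{ch}(f)$ be the number of $j\in[0,K)$ with $f(z_j)\ne f(z_{j+1})$. To *reduce* a word is to merge its equal consecutive letters.

Let $(f,g)$ be a test, and fix a large $j$. The reduction of $f(z_j\cdots z_{j+nK})$ has length $n\,\mathrm{ch}(f)+1$. It is a subsequence of the reduction of $g(z_{\theta(j)}\cdots z_{j+nK+\kappa})$, which has length $n\,\mathrm{ch}(g)+O(1)$. Hence $\mathrm{ch}(f)\le\mathrm{ch}(g)$.

If moreover $\mathrm{ch}(f)=\mathrm{ch}(g)>0$, this embedding skips only $O(1)$ letters. The reductions of $f(z)$ and $g(z)$ then have arbitrarily long common factors. Both have period $\mathrm{ch}(f)$, so they are shifts of each other.

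By (b), all the numbers $\mathrm{ch}(\chi_S)$ are equal. For each tile $t$, therefore,
$$\mathrm{ch}(\chi_{\{t\}})+\mathrm{ch}(\chi_{T'\setminus\{t\}})-\mathrm{ch}(\chi_\emptyset)-\mathrm{ch}(\chi_{T'})=0 .$$
Two adjacent letters contribute $2$ to the left side if one is $t$ and the other is a different tile. They contribute $0$ in all other cases. So distinct tiles are never adjacent in $z$.

By (a), $z$ contains a tile of $T$ and a marker. It therefore alternates between blocks of one repeated tile and blocks of markers. Let $(t_n)_{n\in\mathbb Z}$ list the tiles of the successive blocks, with $t_0\in T$ and $p\ge1$ tile blocks per period. All four colour maps have $\mathrm{ch}=2p$. By (c), there are integers $r,s$ such that, for all $n$,
$$\mathrm{east}(t_n)=\mathrm{west}(t_{n+r}),\qquad \mathrm{north}(t_n)=\mathrm{south}(t_{n+s}).$$
Thus $(i,j)\mapsto t_{ir+js}$ is a $T'$-tiling of period $p$. Because of the colour $*$, each column has only padding tiles or has none, and column $0$ has none. Deleting the padding columns leaves a periodic $T$-tiling. ∎

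**Lemma 15.** *From a proper list of tests $(f_i,g_i)_{1\le i\le m}$, one can compute a MED game that is unsafe if and only if some periodic sequence passes all the tests. Its players have two successors, and its metrics are $0$ or $1$.*

*Proof.* Add a *blank* $\square$, and write $\Sigma\cup\{\square\}=\{a_1,\dots,a_k\}$. Let $f_i(\square)$ and $g_i(\square)$ be two distinct new values. Indices $i$ are modulo $m$.

*The game.* Stage $i$ has a *gate* $u_i$, a *data chain* $d_{i,1},\dots,d_{i,k}$ and a *control chain* $e_{i,1},\dots,e_{i,k}$. The successors of $u_i$ are $d_{i,k}$ and $e_{i,k}$. Write $w_1,\dots,w_k$ for either chain of stage $i$, and $w_0=u_{i-1}$. For $j\geq1$, the successors of $w_j$ are $w_{j-1}$ and $v_\bot$.

The edge $(d_{i,j},v_\bot)$ has provider $(i,f_i(a_j))$ and metric $0$. The edge $(e_{i,j},v_\bot)$ has provider $(i,g_i(a_j))$ and metric $1$. Each permitted path of a player receives a *meaning* in $\Sigma\cup\{\square\}$, and $\varepsilon$ means $\square$.

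- The player $w_j$ permits the *fresh* paths $w_jw_{j-1}\cdots w_hv_\bot$ for $1\le h\le j$. Such a path means $a_h$.
- The gate $u_i$ permits $u_i\pi$ for each fresh path $\pi$ of $d_{i,k}$, with the meaning of $\pi$. Above all these, he permits $u_i\pi$ for each fresh path $\pi$ of $e_{i,k}$, with meaning $\square$.
- The player $w_j$ also permits the *old* paths $w_j\cdots w_1\pi$, where $\pi$ is a permitted path of $u_{i-1}$ that means $a_h$ for some $h>j$. Such a path means $a_h$.

Each $w_j$ ranks $w_jv_\bot$ lowest among his permitted paths. All these paths are simple, since $m\ge2$, and their suffixes are permitted.

*Chains preserve meanings.* Suppose that $w_j$ is correct about the target, and believes that $w_{j-1}$ uses a path $\rho$ that means $a_h$. If $h=j$, then $w_j\rho$ is forbidden. He selects $w_jv_\bot$, which means $a_j$. If $h\ne j$, then $w_j\rho$ is permitted. No candidate is discarded, because a fresh path has the same metric as $w_jv_\bot$, and an old path has a provider of stage $i-1$. So he selects $w_j\rho$, which means $a_h$. Note also that $w_k$ has only fresh paths, exactly one for each meaning.

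*Gates perform tests.* Suppose that the beliefs of $u_i$ about $d_{i,k}$ and $e_{i,k}$ are paths that mean $a$ and $a'$. If $f_i(a)=g_i(a')$, the control candidate is discarded, and his route means $a$. This requires $a,a'\in\Sigma$. Otherwise he selects the control candidate, and his route means $\square$.

*From a sequence to a run.* Let $z$ have period $K$ and pass the tests, with functions $\theta_i$ and a common integer constant $\kappa$. It is not constant, as the list is proper. Let $r_{v_\bot}(t)=v_\bot$, and let $r_{u_i}(t)$ be the path through $d_{i,k}$ that means $z_t$. Along each chain, let $r_{w_j}(t)$ be the best reply to $r_{w_{j-1}}(t)$ and $v_\bot$.

The routes of all the players at time $t$ mean $z_t$, and they are $K$-periodic in $t$. Take the delay $\theta_i(t)-(\kappa+1)K$ on the edge $(u_i,e_{i,k})$, and $t-K$ on all other edges. Then (1) holds, and the game is unsafe by Lemma 13.

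*From a run to a sequence.* Take a solution of (1) that is not eventually constant. For large $t$, no chain player has route $\varepsilon$, and hence no gate has. Let $X_i(t)$ be the meaning of $r_{u_i}(t)$. Composing the delays along the two chains gives delays $\alpha_i,\gamma_i$ such that, for large $t$,
$$X_i(t)=\begin{cases}X_{i-1}(\alpha_i(t))&\text{if }f_i\big(X_{i-1}(\alpha_i(t))\big)=g_i\big(X_{i-1}(\gamma_i(t))\big),\\ \square&\text{otherwise.}\end{cases}\tag{2}$$

Suppose that some $X_i$ eventually stays in $\{a,\square\}$, for a letter $a\in\Sigma$. By (2), they all do. As the list is proper, one of them is eventually $\square$, and then they all are. The last players of the chains then have eventually constant routes. So do the gates, and then all the players, a contradiction.

Hence erasing the blanks of $X_i$ and reducing gives an infinite word $Y_i$. Let $n_i(t)$ be the length of the prefix of $Y_i$ obtained from $X_i(0)\cdots X_i(t)$. Call $t$ *$i$-live* if $X_i(t)\ne\square$. In that case, $X_i(t)=Y_i[n_i(t)]$.

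Let $s<t$ be large $i$-live times. By (2), the non-blank values of $X_i$ on $[s,t]$ are values of $X_{i-1}$ at nondecreasing times in $[\alpha_i(s),\alpha_i(t)]$. Therefore
$$n_i(t)-n_i(s)\le n_{i-1}(\alpha_i(t))-n_{i-1}(\alpha_i(s)).$$
So the integer $\delta_i(t)=n_{i-1}(\alpha_i(t))-n_i(t)$ is nondecreasing on large $i$-live times.

Take a large $m$-live time $t_m$, and set $t_{i-1}=\alpha_i(t_i)$ for $i=m,\dots,1$. Each $t_i$ is $i$-live, and $t_0<t_m$. Since $n_m=n_0$,
$$\sum_{i=1}^m\delta_i(t_i)=n_0(t_0)-n_0(t_m)\le0 .$$
All the $t_i$ tend to infinity with $t_m$. So each $\delta_i(t)$ is bounded, and is eventually a constant $\delta_i$. Choosing for $t_m$ a time at which $n_0$ has just increased shows that $K=-\sum_i\delta_i$ is positive.

By (2), we have $Y_i[j]=Y_{i-1}[j+\delta_i]$ for all large $j$. Hence $Y_0[j]=Y_0[j-K]$ for all large $j$. Thus there is a $K$-periodic sequence $z$ such that each $Y_i$ eventually coincides with a shift of $z$.

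It remains to check the tests. For large $t$, the last $i$-live time up to $t$ gives $n_i(t)\le n_{i-1}(t)-\delta_i$. Chaining these inequalities round the ring gives a constant $\kappa\geq 0$ with $n_{i-1}(t)\le n_i(t)+\kappa$ for all $i$ and all large $t$.

Fix $i$. For large $j$, let $t$ be the first time with $n_i(t)=j$, and let $\theta(j)=n_{i-1}(\gamma_i(t))$. The function $\theta$ is nondecreasing and unbounded, and $\theta(j)\le j+\kappa$. As $t$ is $i$-live, (2) shows that $\gamma_i(t)$ is $(i-1)$-live and that
$$f_i(Y_i[j])=g_i(Y_{i-1}[\theta(j)]).$$
Passing from $Y_i$ and $Y_{i-1}$ to $z$ only shifts the indices by constants. So $z$ passes the test $(f_i,g_i)$. ∎
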